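# A Doubly Exponential Threshold for the Convergence of Averaged Entropic Projections in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged entropic projection method of Butnariu, Censor and Reich for consistent linear integral equations in $L^1$. Unlike its metric counterpart, the method can diverge. For suitable initial points arbitrarily close to the constant function $1$, we construct equations, depending on the initial point, which have a positive kernel and the unique solution $1$, but whose iterates converge in measure to a wrong constant and have no weakly convergent subsequence. We also prove that the method converges in norm if a solution lies at finite entropic distance from the initial point $x^0$ and the normalized rows $a_\omega$ of the kernel satisfy $\sup_\omega\int\exp(e^{c|a_\omega|})\,x^0<\infty$, where $c$ exceeds an explicit function of that distance. The examples show that the double exponential cannot be replaced by any function of the form $\exp(e^{o(t)})$.

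**Keywords:** stochastic convex feasibility problem, entropic projection, integral equation of the first kind, norm convergence, counterexample

## 1. Introduction

**1.1.** Let $(X,m)$ be a $\sigma$-finite measure space, let $(\Omega,\mathcal A,\mu)$ be a complete probability space, and let $a:\Omega\times X\to\mathbf R$ be a measurable kernel with *rows* $a_\omega=a(\omega,\cdot)$. We look for a nonnegative $x\in L^1(X)$ such that

$$\langle a_\omega,x\rangle:=\int_X a_\omega x\,dm=b_\omega\quad\text{for almost all }\omega. \tag{1}$$

This is the stochastic convex feasibility problem for the sets
$$Q_\omega=\{x\in L^1\mid x\ge0,\ a_\omega x\in L^1,\ \langle a_\omega,x\rangle=b_\omega\}.$$
Put
$$d(u,v)=u\ln\frac uv-u+v,\qquad D(y,x)=\int_X d(y,x)\,dm.$$
The *entropic projection* $\Pi_\omega(x)$ is the minimizer of $D(\cdot,x)$ over $Q_\omega$. Starting from a positive $x^0\in L^1$, the *averaged entropic projection method* (AEPM) generates the sequence

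$$x^{k+1}=\int_\Omega\Pi_\omega(x^k)\,d\mu(\omega). \tag{2}$$

Butnariu, Censor and Reich [3] introduced this method for closed convex sets in $\mathbf R^n_{++}$. They proved that it converges to an almost common point of the sets, provided that one exists and that the closed convex hull of their union lies in $\mathbf R^n_{++}$. They proposed it as an alternative to the expected metric projection method of Butnariu and Flåm [4], and discussed both methods for hyperplanes arising from integral equations [3, Sections 1.4 and 4.5].

**1.2.** For consistent families of hyperplanes, the metric method converges in norm in every Hilbert space (see Section 5.1). We ask whether the theorem of [3] has a corresponding extension to $L^1$.

Throughout the paper we assume that there is a point $z$, belonging to all the sets $Q_\omega$, such that

$$R:=D(z,x^0)<\infty,\qquad \int z=1,\qquad \langle|a_\omega|,z\rangle\ge1\quad(\omega\in\Omega). \tag{3}$$

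If no row vanishes almost everywhere on $\{z>0\}$, the last two conditions are only normalizations. Indeed, we may multiply $x^0,z,b$ by a common positive factor, and each pair $(a_\omega,b_\omega)$ by a factor of its own. We write

$$\Lambda=2R+2\sqrt{2R},\qquad M=2R+2.$$

**1.3.** The answer depends on the tails of the rows. Theorem 3.2 shows that the AEPM converges in norm to a solution of (1) if

$$\sup_\omega\int_X\exp\big(e^{c|a_\omega|}\big)\,x^0\,dm<\infty\quad\text{for some }c>\Lambda. \tag{4}$$

In particular, this holds for every bounded kernel satisfying (3).

Our main result, Theorem 4.4, shows that a condition this strong is needed. Let $X=[0,1)$ and let $x^0$ be any nonconstant positive step function with integral $1$. We construct a kernel $a\ge1$ for which $z=1$ is the only solution, but the iterates converge in measure to a constant smaller than $1$. That constant satisfies none of the equations, and no subsequence converges weakly. A second kernel gives weak convergence without norm convergence. Both kernels can be chosen so that the supremum in (4) is finite for some $c>0$.

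For a two-valued initial point $x^0=1\pm\delta$ with integral $1$ and $0<\delta\le1/2$, the two theorems agree up to a constant factor. Finiteness of the supremum in (4) guarantees norm convergence if $c>3\delta$, and does not guarantee it if $c<\delta/48$ (Corollary 4.5).

**1.4.** Butnariu, Iusem and Burachik [5] extended the study of averaged Bregman projections to reflexive separable Banach spaces, a framework which excludes $L^1$. For the related EM iteration for integral equations, weak convergence was studied by Resmerita, Engl and Iusem [12].

In Hilbert space, Hundal [9] showed that alternating projections need not converge in norm; see also [2, 11]. Bauschke, Matoušková and Reich [1] obtained the same conclusion for averaged projections. These examples necessarily involve a nonaffine set, and their iterates still converge weakly. Divergent products of projections onto subspaces also exist [10], but they require an irregular order of the projections. Our examples use only linear equations and fixed weights, and even weak convergence fails.

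We borrow from [9, 11] the idea of leading the iterates along a level set of the distance to a solution, in steps so small that almost no distance is lost. The identities in Section 2 go back to Csiszár [6] and to Csiszár and Tusnády [7]. The Cauchy estimate in Section 3 is modeled on the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer [8].

**1.5.** The construction rests on two effects of arithmetic averaging. Suppose that a row has a spike of height $L$ on a very small set.

First, the mass on that set acts as a slack variable, so the equation behaves like an inequality. A projection may almost annihilate this mass, but an average of projections reduces it only at a rate independent of $L$. The slack therefore remains available later.

Second, a projection can multiply the mass under the spike by $e^{\gamma L}$, with $\gamma>0$ fixed. If the row has a very small weight $\nu$, then $1/\nu$ averaged steps multiply the mass by about $(1+\nu e^{\gamma L})^{1/\nu}\approx\exp(e^{\gamma L})$. Thus a set of doubly exponentially small measure can carry the slack.

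## 2. Entropic projections onto hyperplanes: existence of the iterates

**2.1.** We write $x(F)=\int_Fx$. For nonnegative $y$, positive $x$ and nonnegative $g$ we have

$$d(y(F),x(F))\le\int_Fd(y,x),\qquad \langle g,y\rangle\le D(y,x)+\int e^gx, \tag{5}$$

$$\|y-x\|_1^2\le2(\|y\|_1+\|x\|_1)\,D(y,x). \tag{6}$$

The inequalities in (5) are those of Jensen and Young. Inequality (6) follows from $d(u,v)\ge(\sqrt u-\sqrt v)^2$ and the Cauchy–Schwarz inequality.

In this section we assume, besides (3), that

$$\sup_\omega\int e^{t|a_\omega|}x^0<\infty\quad\text{for every }t>0. \tag{7}$$

By (5), the numbers $\langle|a_\omega|,z\rangle$ are then bounded. Let $\mathcal K$ be the set of positive functions $x$ such that $D(z,x)\le R$ and $\int(x/x^0)^px^0<\infty$ for all $p\in[1,\infty)$. If $x\in\mathcal K$, then $d(1,\|x\|_1)\le R$, and hence $\|x\|_1\le M$.

**2.2.** We first describe the projections.

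**Lemma.** *For $x\in\mathcal K$ we have $\Pi_\omega(x)=xe^{\lambda_\omega a_\omega}\in\mathcal K$, where $\lambda_\omega$ is measurable in $\omega$ and $|\lambda_\omega|\le\Lambda$. If $y\ge0$, $D(y,x)<\infty$ and $a_\omega y\in L^1$, then*

$$D(y,\Pi_\omega(x))=D(y,x)-D(\Pi_\omega(x),x)+\lambda_\omega\langle a_\omega,z-y\rangle. \tag{8}$$

**Proof:** The function $\lambda\mapsto\langle a_\omega,xe^{\lambda a_\omega}\rangle$ is finite, continuous and strictly increasing. Its range is $(0,\infty)$ if $a_\omega\ge0$, is $(-\infty,0)$ if $a_\omega\le0$, and is $\mathbf R$ otherwise. By (3), it takes the value $b_\omega$ at exactly one point $\lambda_\omega$. Measurability follows because $\lambda_\omega<t$ is equivalent to $\langle a_\omega,xe^{ta_\omega}-z\rangle>0$.

Put $p=xe^{\lambda_\omega a_\omega}$. Expanding the three distances gives (8) with $p$ in place of $\Pi_\omega(x)$. Taking $y\in Q_\omega$ shows that $p$ is the unique minimizer. Taking $y=z$ and using (7) shows that $p\in\mathcal K$.

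We have $e^u-1-u\ge u^2/(2+|u|)$, and $t^2/(2+t)$ is convex for $t\ge0$. By Jensen's inequality, $s=\int z|\ln(x/z)|$ satisfies $s^2/(2+s)\le R$. Thus $s\le R+\sqrt{2R}$. The same bound holds with $p$ in place of $x$, so
$$|\lambda_\omega|\le\int z|\lambda_\omega a_\omega|=\int z|\ln(p/x)|\le\Lambda. \qquad\square$$

**2.3.** Write $\Phi_k=\int_\Omega D(\Pi_\omega(x^k),x^k)\,d\mu(\omega)$.

**Proposition.** *The sequence (2) exists and lies in $\mathcal K$. The sequence $\{\Phi_k\}$ is nonincreasing and*

$$\sum_{k\ge0}\Phi_k\le R,\qquad \Phi_k\le\frac R{k+1}. \tag{9}$$

*If $y\ge0$, $D(y,x^k)<\infty$ and $\sup_\omega\langle|a_\omega|,y\rangle<\infty$, then*

$$D(y,x^{k+1})\le D(y,x^k)-\Phi_k+\Lambda\int_\Omega|\langle a_\omega,y-z\rangle|\,d\mu(\omega). \tag{10}$$

**Proof:** Suppose that $x^k\in\mathcal K$. Integrating (8) and using the convexity of $d(u,\cdot)$ gives (10). In particular,
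$$D(z,x^{k+1})\le D(z,x^k)-\Phi_k.$$
Also $0<x^{k+1}\le x^k\int e^{\Lambda|a_\omega|}d\mu$. Hence $x^{k+1}\in\mathcal K$ by (7) and Hölder's inequality. Summation gives the first part of (9).

At almost every point of $X$, the function $v\mapsto\int d(\Pi_\omega(x^k),v)\,d\mu$ is minimized by the mean $x^{k+1}$. Therefore
$$\Phi_{k+1}\le\int D(\Pi_\omega(x^k),x^{k+1})\,d\mu\le\Phi_k,$$
and the second part of (9) follows. □

## 3. A convergence analysis in $L^1$

**3.1.** In this section we assume (3) and (4). Note that (4) implies (7). Let $\lambda^k_\omega$ be the multiplier of $\Pi_\omega(x^k)$.

**Lemma.** *There is $\kappa>0$ such that $\kappa\int(\lambda_\omega^k)^2d\mu\le\Phi_k$ for all $k$.*

**Proof:** By (4) and (5), $K:=\sup_\omega\langle a_\omega^2,z\rangle$ is finite. Let $F=\{|a_\omega|\ge1/2\}$. Then
$$\tfrac12\le\int_F|a_\omega|z\le(Kz(F))^{1/2},$$
so $z(F)\ge1/(4K)$. Since $d(z(F),x^k(F))\le R$, we obtain
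$$x^k(F)\ge z(F)e^{-1-R/z(F)}\ge(4K)^{-1}e^{-1-4KR}.$$
On $F$, for $|\lambda|\le\Lambda$, we have
$$d(e^{\lambda a_\omega},1)=\int_0^{\lambda a_\omega}te^t\,dt\ge\tfrac18e^{-\Lambda/2}\lambda^2.$$
Take $\lambda=\lambda_\omega^k$, multiply by $x^k$, and integrate over $F$ and then over $\Omega$. □

**3.2.** We can now prove the positive result.

**Theorem.** *If (3) and (4) hold, then the AEPM sequence converges in the norm of $L^1$ to a solution $x^*$ of (1), and $D(x^*,x^k)\to0$.*

**Proof:** Put
$$W_\omega=a_\omega^2e^{\Lambda|a_\omega|},\qquad B_l=\max_{j\le l}\,\sup_\omega\,\langle W_\omega,x^j\rangle.$$
Each $B_l$ is finite by (7) and the definition of $\mathcal K$. The residuals
$$r^j_\omega:=b_\omega-\langle a_\omega,x^j\rangle=\langle a_\omega(e^{\lambda^j_\omega a_\omega}-1),x^j\rangle$$
satisfy $|r_\omega^j|\le B_l|\lambda_\omega^j|$ for $j\le l$.

Let $g_j=x^{j+1}/x^j=\int e^{\lambda^j_\omega a_\omega}d\mu$. Since $\ln g_j\le g_j-1$, for $k<l$ we have

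$$D(x^l,x^k)\le\sum_{j=k}^{l-1}\langle g_j-1,x^l-x^j\rangle. \tag{11}$$

For $|\lambda|\le\Lambda$ we have $0\le e^{\lambda a_\omega}-1-\lambda a_\omega\le\lambda^2W_\omega/2$. Consequently,
$$\langle e^{\lambda^j_\omega a_\omega}-1,x^l-x^j\rangle\le\lambda_\omega^j(r_\omega^j-r_\omega^l)+\tfrac12B_l(\lambda^j_\omega)^2\le B_l\big[2(\lambda_\omega^j)^2+(\lambda_\omega^l)^2\big].$$
Integrate over $\Omega$ and use Lemma 3.1 together with $\Phi_l\le\Phi_j$. Then (11) gives

$$D(x^l,x^k)\le\frac{3B_l}{\kappa}\sum_{j\ge k}\Phi_j. \tag{12}$$

In particular, $D(x^j,x^0)\le3RB_l/\kappa$ for $j\le l$. Apply the second inequality in (5) with $g=(1+3R/\kappa)W_\omega$, $y=x^j$ and $x=x^0$. Taking the supremum over $\omega$ and $j\le l$, and subtracting $3RB_l/\kappa$, we obtain
$$B_l\le B:=\sup_\omega\int\exp\big((1+3R/\kappa)W_\omega\big)\,x^0.$$
The number $B$ is finite because $c>\Lambda$ in (4), and it does not depend on $l$.

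By (6), (9) and (12), the iterates form a Cauchy sequence. Let $x^*$ be its limit. Fatou's lemma applied to (12) gives $D(x^*,x^k)\to0$. The bound $\langle a_\omega^2,x^k\rangle\le B$ and a truncation of $a_\omega$ show that $\langle a_\omega,x^k\rangle\to\langle a_\omega,x^*\rangle$ for every $\omega$. Finally, $\int(r^k_\omega)^2d\mu\le B^2\Phi_k/\kappa\to0$, so $x^*$ solves (1). □

## 4. Equations for which the AEPM diverges

**4.1.** From now on $X=[0,1)$ with Lebesgue measure $|\cdot|$, and $z=1$. Thus a row $a$ stands for the equation $\langle a,x-1\rangle=0$. A *partition* is a finite partition into half-open intervals, and a *step function* is a function which is constant on the members of some partition. We fix a nonconstant positive step function $x^0$ with $\int x^0=1$, so that $R=-\int\ln x^0>0$.

For a nondecreasing function $\Psi:[0,\infty)\to[e,\infty)$, define its *index* by
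$$\iota(\Psi)=\liminf_{t\to\infty}\frac{\ln\ln\Psi(t)}t.$$
For example, $\exp(e^{ct})$ has index $c$. Adding $\exp(t^2)$ to $\Psi$ does not change the index, so in the construction we assume that $\Psi(t)\ge\exp(t^2)$.

A row $a$ is *admissible* if it is a step function, $a\ge1$, and $\int\Psi(a)\le\Psi(3)+1$. A *finite system* is a finite list of admissible rows with positive weights of sum $1$, in which the constant row $1$ has weight greater than $1/2$. Theorem 3.2 applies to every finite system. The limit $w$ of its iterates is a step function with $\int w=1$ and $D(1,w)\le R$. In particular, $w$ is positive.

An *extension* of a finite system is obtained by adding finitely or countably many admissible rows $a_i$, whose weights $\mu_i$ are subtracted from the weight of the constant row. Its *size* is $\sum_i\mu_i\exp(\Lambda\|a_i\|_\infty)$, where the sum is over the added rows. Every extension satisfies (3) and (7), so Section 2 applies to it with the same $R$, $\Lambda$ and $M$.

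**Lemma.** *Given a finite system, an integer $k$ and $\varepsilon>0$, every extension of sufficiently small size changes each of $x^0,\dots,x^k$ by less than $\varepsilon$ in the uniform norm.*

**Proof:** At a bounded point $x\in\mathcal K$, the two averaged operators differ by at most the size times $\|x\|_\infty$, by Lemma 2.2. The operator of the finite system is continuous in the uniform norm at positive step functions, because each multiplier is the zero of a function which is strictly increasing in $\lambda$ and continuous in $(\lambda,x)$. The claim follows by induction on $k$. □

**4.2.** Next we describe the curves which the iterates will follow. Let $\mathcal P_0$ be a partition, and let $w\ne1$ be positive and constant on its members. Let $q$ be a positive step function which, as a random variable on $X$, is independent of $\mathcal P_0$. Suppose that

$$\int w=\int q=1,\qquad D(1,w)=D(1,q)=:\rho. \tag{13}$$

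Define
$$\Gamma(w,q)=\{y=1+u(w-1)+v(q-1)\mid u,v\ge0,\ y>0,\ D(1,y)=\rho\}.$$

**Lemma.**

(i) *The set $\Gamma(w,q)$ has a smooth parametrization $y(t)$, $0\le t\le1$, with $y(0)=w$ and $y(1)=q$. With $h_t=\dot y(t)/y(t)$, the number $\langle h_t,y(t')-1\rangle$ is zero for $t'=t$ and positive for $t'>t$.*

(ii) *Every $y\in\Gamma(w,q)$ satisfies $\max\{u,v\}\le1\le u+v$ and*
$$\|y-1\|_1\ge\tfrac12\min\{\|w-1\|_1,\|q-1\|_1\}.$$

**Proof:** (i) The functions $w-1$ and $q-1$ are nonzero, orthogonal and of mean zero. Put $e_t=(1-t)(w-1)+t(q-1)$. As $g$ increases from $0$ to the first value at which $1+ge_t$ has a zero, $D(1,1+ge_t)$ increases from $0$ to $\infty$, with positive derivative for $g>0$. It equals $\rho$ at a unique $g(t)>0$, which is smooth in $t$ by the implicit function theorem. Set $y(t)=1+g(t)e_t$.

Differentiating $D(1,y(t))=\rho$ gives $\langle h_t,e_t\rangle=0$. Since $\dot y=\dot ge_t+g(q-w)\ne0$, we obtain
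$$g(t)\langle h_t,q-w\rangle=\int\dot y(t)^2/y(t)>0.$$
The claim follows from $e_{t'}=e_t+(t'-t)(q-w)$.

(ii) The conditional expectations of $y$ given $\mathcal P_0$ and given $q$ are $1+u(w-1)$ and $1+v(q-1)$, respectively. Conditional expectation increases neither $D(1,\cdot)$ nor the $L^1$ distance to $1$. Hence $u,v\le1$ and $\|y-1\|_1\ge\max\{u\|w-1\|_1,v\|q-1\|_1\}$. If $u+v<1$, convexity would give $D(1,y)\le(u+v)\rho<\rho$. □

**4.3.** The following result is the main step of the construction. It shows that rows of arbitrarily small weight can move the limit from one end of such a curve to the other.

**Proposition.** *Let $\mathcal F$ be a finite system with limit $w\ne1$, and suppose that $\iota(\Psi)<\|w-1\|_1/24$. Let $x^0$ and the rows of $\mathcal F$ be constant on the members of $\mathcal P_0$, let $q$ be as in Section 4.2, and let $\varepsilon>0$. Then there is an integer $k_*$ such that $\mathcal F$ has finite extensions of arbitrarily small size with the following properties:*

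(i) *the extension contains the rows $1+\mathbf 1_F$, $F\in\mathcal P_0$;*

(ii) *for all $k\ge k_*$, its iterate $x^k$ is within $L^1$ distance $\varepsilon$ of $\Gamma(w,q)$;*

(iii) *its limit is within $L^1$ distance $\varepsilon$ of $q$.*

**Proof:** Write $\Gamma=\Gamma(w,q)$. By independence, $q$ solves the equations of $\mathcal F$, and therefore so does every point of $\Gamma$. Let $\mathcal P$ be a refinement of $\mathcal P_0$ on whose members $q$ is constant, and fix $I\in\mathcal P$.

The parameters are chosen in this order: an integer $J$; numbers $\tau,k_*,T,\Theta$ depending on $J$; a large height $L$; and the weights of the new rows. The letter $C$ denotes positive constants independent of all these parameters. The symbol $o(1)$ refers to $L\to\infty$ with the earlier parameters fixed, and is uniform in the weights.

*Step 1. The new rows.* Put
$$\beta=\tfrac12[\operatorname{sgn}(w-1)+\operatorname{sgn}(q-1)],\qquad r=\tfrac12\|w-1\|_1\le1.$$
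By independence, $\langle\beta,w-1\rangle=r$ and $\langle\beta,q-1\rangle>0$. Hence
$$r_0:=\min_{y\in\Gamma}\langle\beta,y-1\rangle>0.$$
Choose $\xi>0$ with $\xi\max_t\|h_t\|_\infty\le r_0/4$, and put
$$y_j=y\Big(\frac{j-1}J\Big)\quad(1\le j\le J+1),\qquad \alpha_j=\frac\xi J\,h_{(j-1)/J}\quad(1\le j\le J).$$

Let $\sigma=1/\Psi(L+3)$. Since $\iota(\Psi)<r/12$, we can let $L$ tend to infinity along a sequence for which

$$L\sigma\to0,\qquad e^{-rL/12}\ln(1/\sigma)\to0. \tag{14}$$

Take an interval $S\subset I$ of length $\sigma$ and divide it into equal intervals $S_0,\dots,S_J$. The new rows are

$$A_0=2-\beta+L\mathbf 1_S,\qquad A_j=2-\alpha_j+L\mathbf 1_{S_j}\quad(1\le j\le J).$$

They take values in $[1,3]$ outside $S$ and in $[1,L+3]$ on $S$, so they are admissible.

*Step 2. Comparison points.* For $y\in\Gamma$ put
$$s_i(y)=\max\{\langle\alpha_i,y-1\rangle,0\}\quad(1\le i\le J),\qquad s_0(y)=\langle\beta,y-1\rangle-\sum_{i=1}^Js_i(y).$$
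Since $\|y-1\|_1\le2$ and $\sum_i\|\alpha_i\|_\infty\le r_0/4$, we have

$$s_0(y)\ge\frac{r_0}2,\qquad\sum_{i=0}^J|s_i(y_{j+1})-s_i(y_j)|\le\frac CJ. \tag{15}$$

Let $\hat y$ equal $y$ outside $I$, be constant on each of $S_0,\dots,S_J$ and on $I\setminus S$, and satisfy
$$\hat y(S_i)=|S_i|+s_i(y)/L,\qquad\hat y(I)=y(I).$$
For large $L$ the function $\hat y$ is positive, and $\|\hat y-y\|_1=o(1)$. It has the same integral as $y$ over every member of $\mathcal P$. Hence it solves $\mathcal F$, and
$$\langle A_0,\hat y-1\rangle=0,\qquad\langle A_i,\hat y-1\rangle=s_i(y)-\langle\alpha_i,y-1\rangle\quad(i\ge1).$$
By Lemma 4.2(i),

$$\langle A_i,\hat y_j-1\rangle=0\quad(i\le j),\qquad|\langle A_i,\hat y_j-1\rangle|\le2\quad(i>j). \tag{16}$$

Every iterate $x$ considered below is constant on each $S_i$, on $I\setminus S$, and on each of the other members of $\mathcal P$. Since $D(1,x)\le R$, it follows that

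$$1/C\le x\le C\quad\text{outside }S. \tag{17}$$

Put $\ell_i(x)=\ln(M/x(S_i))\ge0$ and
$$V(y,x)=\int_{X\setminus S}d(y,x)+x(S)+\sum_{i=0}^J\hat y(S_i)\,\ell_i(x).$$
All the terms of $V$ are nonnegative. Uniformly in $y\in\Gamma$ and in $x$,

$$D(\hat y,x)=V(y,x)+o(1). \tag{18}$$

Indeed, the contribution of $S_i$ to $D(\hat y,x)-V(y,x)$ is $\hat y(S_i)\ln[\hat y(S_i)/(eM)]=o(1)$. The contribution of $I\setminus S$ is $o(1)$ by (17).

*Step 3. Bringing mass to $S$.* Choose $\tau\in(0,r/12]$ such that
$$(4+4\Lambda)\tau\le1/J,\qquad2\sqrt{M(1+4\Lambda)\tau}\le r/50.$$
Choose $k_*$ such that the iterate of $\mathcal F$ satisfies $D(w,x^{k_*})<\tau$.

Add the single row $A_0$ with weight $\nu$. By Lemma 4.1, if $\nu$ is small enough, the new iterate still satisfies $D(w,x^{k_*})<\tau$, and $x^{k_*}(S)\ge\sigma/C$. Let $n=\lfloor\tau/\nu\rfloor$. Since $|\langle A_0,w-1\rangle|\le2$ for large $L$, inequalities (10) and (6) give

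$$D(w,x^k)\le(1+4\Lambda)\tau,\qquad\|x^k-w\|_1\le r/50\qquad(k_*\le k\le k_*+2n). \tag{19}$$

Let $\gamma$ be either $r/12$ or $\tau$, and suppose that an iterate $x$ in this range satisfies $x(S)<e^{-2\gamma L}$. Using $e^{3\gamma}\le1+0.3r$ and $\langle2-\beta,w\rangle\le3$, we obtain, for large $L$,
$$\begin{aligned}\langle A_0,xe^{\gamma A_0}\rangle&\le e^{3\gamma}\langle2-\beta,x\rangle+(L+3)e^{\gamma(L+3)}x(S)\\&\le\langle2-\beta,w\rangle+0.9r+4\|x-w\|_1+o(1)\\&<\langle2-\beta,w\rangle+r=\langle2-\beta,1\rangle\le\langle A_0,1\rangle.\end{aligned}$$
Thus the multiplier of $A_0$ at $x$ exceeds $\gamma$.

All other rows are constant on $I$. In the next step, the factor by which $x$ is multiplied on $S$ therefore exceeds the factor on $I\setminus S$ by at least $\nu(e^{\gamma L}-1)$. The latter factor is at most $C$ by (17). So the ratio of the values of $x$ on $S$ and on $I\setminus S$ is multiplied by at least $1+\nu(e^{\gamma L}-1)/C$.

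Suppose that $k_*\le k'\le k_*+n$ and that $x^k(S)<e^{-2\gamma L}$ for all $k\in[k',k'+n)$. For large $L$ and then small $\nu$, the preceding estimate and (17) yield

$$M\ge x^{k'+n}(S)\ge C^{-1}x^{k'}(S)\exp(\tau e^{\gamma L}/C). \tag{20}$$

For $\gamma=r/12$ and $k'=k_*$, this contradicts (14). Hence $x^{k'}(S)\ge e^{-rL/6}$ for some $k'\in[k_*,k_*+n)$. For this $k'$ and $\gamma=\tau$, inequality (20) is again impossible for large $L$. We conclude that
$$x^{k_0}(S)\ge e^{-2\tau L}\quad\text{for some }k_0\in[k_*,k_*+2n].$$

The function $x^{k_0}$ is constant on $S$, and $\hat w(S)=\sigma+r/L$. So the last sum in $V(w,x^{k_0})$ is at most $2\tau+o(1)$. The first two terms together are at most $D(w,x^{k_0})+o(1)$, since $d(w(S),x(S))\ge x(S)-o(1)$. By (18) and (19),

$$D(\hat y_1,x^{k_0})<1/J,\qquad D(w,x^k)<1/J\quad(k_*\le k\le k_0). \tag{21}$$

*Step 4. Adding the rows $A_1,\dots,A_J$.* Let $T>0$ and an integer $\Theta\ge2$ satisfy
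$$10\sqrt{MR/T}\le\frac\xi{2J^2},\qquad\frac{2\Lambda T}{\Theta-1}\le\frac1{J^2}.$$
These choices do not depend on $L$. Take a large integer $k_1>k_0$, put $k_j=k_1\Theta^{j-1}$, and add $A_j$ with weight $\mu_j=T/k_j$ for $1\le j\le J$. By Lemma 4.1, (21) remains true if $k_1$ is large enough. We establish three properties of the new iterates.

First, (10), (16) and $2\Lambda k_j\sum_{i>j}\mu_i\le J^{-2}$ give

$$D(\hat y_j,x^k)\le D(\hat y_j,x^{k_{j-1}})+J^{-2}\qquad(k_{j-1}\le k\le k_j,\ 1\le j\le J). \tag{22}$$

Second, let $x=x^{k_j}$ and let $p$ be its projection for the row $A_j$. By (9), $D(p,x)\le R/T$. The same bound holds for the constant row, whose weight is larger. By (6), both $\|p-x\|_1$ and $|\int x-1|$ are at most $2\sqrt{MR/T}$. Since $p\ge0$,
$$0=\langle A_j,p-1\rangle\ge\langle2-\alpha_j,p-1\rangle-L\sigma\ge-\langle\alpha_j,x-1\rangle-10\sqrt{MR/T}-L\sigma.$$
For large $L$ this implies

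$$\langle h_{(j-1)/J},x^{k_j}-1\rangle\ge-1/J. \tag{23}$$

Third, let $1\le i\le J$. Every row except $A_i$ has the same value on $S_i$ and on $S_0$. If one step multiplies the iterate by $G$ on $S_0$, it therefore multiplies it by at least $G-\mu_ie^{3\Lambda}$ on $S_i$. The constant row ensures that $G\ge e^{-\Lambda}/2$. So the ratio $x^k(S_i)/x^k(S_0)$, which starts at $1$, is multiplied in each step by at least
$$1-2e^{4\Lambda}\mu_i\ge\exp(-4e^{4\Lambda}\mu_i),$$
provided that $k_1$ is large. Consequently,

$$\ell_i(x^k)\le\ell_0(x^k)+H\quad(k\le k_J),\qquad H:=4e^{4\Lambda}T\Theta^{J-1}. \tag{24}$$

The number $H$ does not depend on $L$.

*Step 5. Passing from $y_j$ to $y_{j+1}$.* Let $x=x^{k_j}$, $y=y_j$, $y'=y_{j+1}$ and $h=h_{(j-1)/J}$. Pointwise,
$$d(y',x)-d(y,x)=d(y',y)+\frac{y'-y}y\,d(y,x)-\frac{y'-y}y\,(x-y).$$
By the smoothness of the curve, $d(y',y)\le C/J^2$ and $|(y'-y)/y-h/J|\le C/J^2$. Since $\langle h,y-1\rangle=0$, inequality (23) gives
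$$\int_{X\setminus S}h(x-y)\ge-1/J-Cx(S)-o(1).$$
It follows that
$$\int_{X\setminus S}[d(y',x)-d(y,x)]\le\frac CJV(y,x)+\frac C{J^2}+o(1).$$
By (15) and (24), replacing $y$ by $y'$ increases the last sum in $V$ by at most
$$\frac C{JL}(\ell_0(x)+H)\le\frac CJ\,\hat y(S_0)\,\ell_0(x)+o(1),$$
where we used $\hat y(S_0)\ge r_0/(2L)$. Together with (18), these estimates show that, for large $L$,

$$D(\hat y_{j+1},x^{k_j})\le\Big(1+\frac CJ\Big)D(\hat y_j,x^{k_j})+\frac C{J^2}. \tag{25}$$

*Step 6. Conclusion.* Since $(1+C/J)^J\le e^C$, inequalities (21), (22) and (25) imply

$$D(\hat y_j,x^k)<\frac CJ\quad(k_{j-1}\le k\le k_j,\ 1\le j\le J),\qquad D(\hat q,x^{k_J})<\frac CJ. \tag{26}$$

Finally, add the rows $1+\mathbf 1_F$, $F\in\mathcal P_0$, with weights so small that the finitely many strict inequalities (21) and (26) remain true. The function $\hat q$ solves every equation of the resulting system. By (10), $D(\hat q,x^k)<C/J$ for all $k\ge k_J$.

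Now (6) gives (ii) and (iii), provided that $J$ and then $L$ were chosen large enough. All the weights were chosen after $k_*$ and $L$, and they can be taken arbitrarily small. Hence so can the size of the extension. □

**4.4.** Repeated application of Proposition 4.3 gives the main result.

**Theorem.** *Let $x^0$ be a nonconstant positive step function on $[0,1)$ with $\int x^0=1$, and let $R=D(1,x^0)$. Let $0<\eta\le R/2$, and let $\Psi:[0,\infty)\to[e,\infty)$ be nondecreasing with*

$$\iota(\Psi)<\tfrac1{24}\min\Big\{\|x^0-1\|_1,\ \tfrac34\big(1-e^{-R/2}\big)\Big\}. \tag{27}$$

*For each of the alternatives below there is a kernel $a\ge1$ on $[0,1)^2$, with $\sup_\omega\int\Psi(a_\omega)<\infty$, such that $1$ is the only integrable solution of $\langle a_\omega,x-1\rangle=0$ for almost all $\omega$, and the AEPM sequence starting at $x^0$, with $\mu$ the Lebesgue measure, exists and has the stated behavior.*

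(a) *The sequence converges in measure to a constant in $[e^{-R},e^{-R+\eta}]\subset(0,1)$, while $\int x^k\to1$. No subsequence converges weakly in $L^1$.*

(b) *The sequence converges weakly in $L^1$ to $1$, but $\liminf_k\|x^k-1\|_1>0$.*

**Proof:** Put $p_N=2^{-N}$ in case (a) and $p_N=1/2$ in case (b). We construct finite systems $\mathcal F_N$ with limits $w_N$, and write $\rho_N=D(1,w_N)$. The system $\mathcal F_0$ consists of the constant row, so $w_0=x^0$ and $\rho_0=R$.

Given $\mathcal F_{N-1}$, choose a partition $\mathcal P_0$ which refines the dyadic partition of mesh $2^{-N}$, and on whose members $x^0$ and all the rows are constant. Let $E_N$ consist of the initial portion of relative length $p_N$ of each member of $\mathcal P_0$. Put
$$q_N=1-\theta_N+\frac{\theta_N}{p_N}\mathbf 1_{E_N},$$
where $\theta_N\in(0,1)$ is the unique number for which $D(1,q_N)=\rho_{N-1}$, that is,

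$$-(1-p_N)\ln(1-\theta_N)-p_N\ln(1-\theta_N+\theta_N/p_N)=\rho_{N-1}. \tag{28}$$

Then $q_N$ is independent of $\mathcal P_0$, and
$$\|q_N-1\|_1=2(1-p_N)\theta_N\ge\theta_N\ge1-e^{-\rho_{N-1}}.$$

We obtain $\mathcal F_N$ from Proposition 4.3 with $q=q_N$ and $\varepsilon\le2^{-N}$. By Fatou's lemma, $D(1,\cdot)$ is lower semicontinuous in $L^1$. We can therefore take $\varepsilon$ so small that

$$\rho_N\ge\rho_{N-1}-2^{-N}\eta,\qquad\|w_N-1\|_1\ge\tfrac34\|q_N-1\|_1. \tag{29}$$

It follows inductively that $R-\eta\le\rho_N\le R$. By (27) and (29), the hypothesis of Proposition 4.3 then holds at every stage. Moreover, $\rho_N-2^{-N}\eta$ is nondecreasing, so $\rho_N$ converges to some $\rho\in[R-\eta,R]$.

It remains to specify the sizes of the extensions. Let $K_N$ be the integer $k_*$ of stage $N$, enlarged if necessary so that $K_N>K_{N-1}$. It is known before $\mathcal F_N$ is chosen. By Lemma 4.1, there is $\zeta_N>0$ such that extensions of $\mathcal F_{N-1}$ of size at most $\zeta_N$ change the iterates up to index $K_N$ by at most $2^{-N}$. We take the $N$th extension to have size at most $2^{-N}\min_{n\le N}\zeta_n$.

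The union of these systems has countably many admissible rows, with positive weights of sum $1$. Divide $\Omega=[0,1)$ into intervals whose lengths are these weights, and assign to each interval the corresponding row. This defines the kernel. By Proposition 4.3(i), a solution has the same integral as $1$ over every dyadic interval, so it equals $1$ almost everywhere.

Let $\{x^k\}$ be the iterates for this kernel. The full system is an extension of $\mathcal F_N$ of size at most $\zeta_{N+1}$. Hence, for $K_N\le k<K_{N+1}$, there is $y^k\in\Gamma(w_{N-1},q_N)$ with $\|x^k-y^k\|_1\le2^{1-N}$. In particular, $\int x^k\to1$. By Lemma 4.2(ii) and Proposition 4.3(iii),

$$\|y^k-1-u_k(q_{N-1}-1)-v_k(q_N-1)\|_1\to0, \tag{30}$$

where $N=N(k)\to\infty$, $0\le u_k,v_k\le1$ and $u_k+v_k\ge1$.

In case (a), equation (28) gives $\theta_N\to1-e^{-\rho}$. Put
$$c_k=1-(u_k+v_k)(1-e^{-\rho})\le e^{-\rho}.$$
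Since $|E_N|\to0$, (30) shows that $y^k-c_k\to0$ in measure. Let $\bar c$ be a cluster point of $\{c_k\}$; it is nonnegative because $y^k>0$. For $t>0$, the function $s\mapsto ts-\ln s$ is bounded below. Since $\int y^k=1$ and $-\int\ln y^k\to\rho$, Fatou's lemma gives
$$t\bar c-\ln\bar c\le t+\rho.$$
Letting $t\searrow0$, we obtain $\bar c\ge e^{-\rho}$. Thus $x^k\to e^{-\rho}$ in measure.

A weakly convergent subsequence would be uniformly integrable by the Dunford–Pettis theorem. It would then converge to $e^{-\rho}$ in norm, contrary to $\int x^k\to1$. This proves (a).

In case (b), the functions $q_N-1$ are bounded by $1$ and have integral zero over each dyadic interval of length $2^{-N}$. They converge weakly to $0$ in $L^2$, and hence in $L^1$. By (30), $x^k\to1$ weakly. By Lemma 4.2(ii) and (29), $\|y^k-1\|_1$ is bounded away from zero. This proves (b). □

**4.5.** We now combine the two theorems. Say that an equation on $X=[0,1)$ is *of class* $\Psi$ if it is solved by $1$, all its rows satisfy $\int|a_\omega|\ge1$, and $\sup_\omega\int\Psi(|a_\omega|)<\infty$. Let $x^0_\delta$ equal $1+\delta$ on $[0,1/2)$ and $1-\delta$ on $[1/2,1)$.

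**Corollary.** *Let $\Psi:[0,\infty)\to[e,\infty)$ be nondecreasing.*

(i) *We have $\iota(\Psi)>0$ if and only if there is $\delta\in(0,1)$ such that the AEPM sequence exists and converges in norm for every equation of class $\Psi$ and every $x^0$ with $\|x^0-1\|_\infty\le\delta$. The same equivalence holds with "has a weakly convergent subsequence" in place of "converges in norm".*

(ii) *Let $0<\delta\le1/2$ and $x^0=x^0_\delta$. If $\iota(\Psi)>3\delta$, the AEPM converges in norm for every equation of class $\Psi$. If $\iota(\Psi)<\delta/48$, it fails to do so for some uniquely solvable equation of this class.*

**Proof:** If $\Lambda<c<\iota(\Psi)$, then $\exp(e^{ct})\le\Psi(t)$ for large $t$. Hence (4) holds for bounded $x^0$, and Theorem 3.2 applies. Since $\Lambda\to0$ as $\|x^0-1\|_\infty\to0$, a positive index implies the convergence statements in (i). If $\iota(\Psi)=0$, apply Theorem 4.4(a) to $x^0_\delta$.

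For (ii), we have $R=-\frac12\ln(1-\delta^2)\le2\delta^2/3$, so $\Lambda<3\delta$. This proves the first assertion. In case (b) of Theorem 4.4,
$$\theta_N^2=1-e^{-2\rho_{N-1}}\ge1-e^{-R}\ge\delta^2/2.$$
By (29), $\|w_N-1\|_1\ge\delta/2$ at every stage. Condition (27) was used only to ensure that $\iota(\Psi)<\|w_N-1\|_1/24$. In the present case it can therefore be replaced by $\iota(\Psi)<\delta/48$. □

## 5. Comments

**5.1.** The metric method solves the equations of Theorem 4.4. If orthogonal projections onto the corresponding hyperplanes of $L^2$ are used in (2), then $x^k-1=(\mathrm{Id}-U)^k(x^0-1)$, where
$$Uf=\int_\Omega\frac{\langle a_\omega,f\rangle}{\|a_\omega\|_2^2}\,a_\omega\,d\mu(\omega).$$
The operator $U$ is self-adjoint and $0\le U\le\mathrm{Id}$. By the spectral theorem, $(\mathrm{Id}-U)^k$ converges strongly to the orthogonal projection onto $\ker U$. This argument applies to any consistent family of hyperplanes. In our examples $\ker U=\{0\}$, so the metric iterates converge to $1$ in $L^2$, and hence in $L^1$.

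**5.2.** Dividing each row by its maximum changes none of the sets $Q_\omega$. The examples can therefore also be written with a bounded positive kernel. Thus, for bounded kernels, Theorem 3.2 becomes false if the uniform lower bound on $\langle|a_\omega|,z\rangle$ is dropped.

**5.3.** The loss of mass in Theorem 4.4(a) is essentially the largest possible. Suppose that $z=1$, that $\int x^k\to1$, and that $x^k\to y$ in measure. Since $D(1,x^k)\le R$, the application of Fatou's lemma in Section 4.4 gives $-\int\ln y\le R$. By Jensen's inequality, $\int y\ge e^{-R}$. The examples come arbitrarily close to this bound.

**5.4.** The examples also limit quantitative versions of the finite dimensional theorem of [3]. Taking as coordinates the masses of the members of a partition, each system $\mathcal F_N$ becomes a problem in some $\mathbf R^n_{++}$. There $\{x\mid D(1,x)\le R\}$ is a compact convex subset of $\mathbf R^n_{++}$. Intersecting the hyperplanes with it changes no iterate and makes the hypotheses of [3] hold.

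The sequence of Theorem 4.4 is not Cauchy. By Lemma 4.1, there is consequently an $\varepsilon>0$ such that the iterates of these finite dimensional problems make arbitrarily many successive displacements of $L^1$ length greater than $\varepsilon$, although $R$ is fixed and may be arbitrarily small. For the metric method, the formula in Section 5.1 gives
$$\|x^l-x^k\|_2^2\le\|x^k-1\|_2^2-\|x^l-1\|_2^2\qquad(k<l),$$
so the number of such displacements is at most $\|x^0-1\|_2^2/\varepsilon^2$ in every dimension.

**5.5.** We have not determined the best constants in Corollary 4.5(ii). Nor do we know whether a single equation of class $\Psi$, with $\iota(\Psi)=0$, can always be chosen to have points of divergence arbitrarily close to its solution.
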